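# Sparse Gradients without Convexity: Decision Trees and Global Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a sparse gradient implies about a function that need not be convex. Let $f$ be continuously differentiable on $[0,1]^d$, with gradient everywhere within $\ell_1$ distance $\tau$ of an $s$-sparse vector. We prove that $f$ is uniformly within $C_s\tau$ of a decision tree that reads $s(s+1)/2$ coordinates, and that this depth is optimal for every $s$. Under $\ell_1$ bounds on the gradient and Hessian, we also find the high-dimensional minimax regret of *global* minimization from $T$ noisy evaluations. It is of order $\tau+T^{-2/(s+4)}$, and of order $(\log T)^{-\alpha}$ for gradients compressible with exponent $\alpha$. None of the upper bounds involves $d$.

## 1 INTRODUCTION

In stochastic zeroth-order optimization, an algorithm tries to minimize an unknown function $f$ of $d$ variables. It picks points $x_1,\dots,x_T$ adaptively and sees
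$$y_t=f(x_t)+\xi_t,\tag{1}$$
where $\xi_t$ is noise.

To handle $d\gg T$, Wang, Du, Balakrishnan and Singh [1] introduced two assumptions. *Gradient sparsity*, their (A3), asks that $\nabla f(x)$ have at most $s$ nonzero entries, whose positions may change with $x$. *Function sparsity*, their (A5), asks that $f$ depend on $s$ fixed coordinates. How much more does the first assumption allow?

For convex functions on $\mathbb R^d$, the setting of [1], it allows nothing more. The range of $\nabla f$ then has convex closure [2, Theorems 23.4–23.5], and a convex set of $s$-sparse vectors has a common support of size at most $s$. Without convexity the support can move. If the bumps $\varphi_j$ have disjoint supports, then
$$f(x)=\sum_{j=2}^d\varphi_j(x_1)\,x_j$$
has 2-sparse gradients and depends on every coordinate. Still, it can be evaluated by reading $x_1$ and then one more coordinate.

We show that every gradient-sparse function can be evaluated in this way, by reading $s(s+1)/2$ coordinates, and that some need this many. The conclusion is stable: an $\ell_1$ error $\tau$ in the sparsity costs $C_s\tau$ in function value, whatever the dimension and however large the derivatives.

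We then show that global optimization with a moving support has the same rate as optimization in $s$ known coordinates, up to an additive term of order $\tau$. Random search followed by a bandit algorithm attains this rate.

### 1.1 Related work

Sparse and compressible gradients have been used in many zeroth-order methods since [1], including [3, 4, 5]. Qiu and Tong [5] reduce the dependence on dimension to $\log\log d$ with exact evaluations. These guarantees either assume convexity or concern stationary points. Global methods such as random search [6], random embeddings [7] and continuum-armed bandits [8] have been analyzed for a fixed set of relevant coordinates or a fixed subspace. Tyagi and Vybíral [9] learn sparse additive models, again with fixed supports.

The closest structural result we know is by Bruckner, Petruska, Preiss and Thomson [10]: a solution of $u_xu_y=0$ depends on one variable. This is the case $s=1$, $d=2$, $\tau=0$, under weaker regularity than ours. Austin [11] shows that $\ell_\infty$-Lipschitz functions are close *on average* to functions of few variables. An average approximation gives no control of the minimum.

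Theorem 1 is a continuous counterpart of the relation between sensitivity and decision-tree depth for Boolean functions [12, 13]. From that area we borrow the strategy of reading a set that meets all others [12], and the pointer functions of Göös, Pitassi and Watson [14]. Our stability proof uses persistent homology [15] and a cup-product argument of Lusternik–Schnirelmann type. Lemma 2 was suggested by propagation arguments in microlocal sheaf theory [16]. Lemma 4 is in the spirit of isoperimetric inequalities for the cube [17]. The regret lower bounds use standard hidden-bump constructions.

## 2 PROBLEM SETUP

### 2.1 Additional notation

Let $\mathcal X=[0,1]^d$ and $f^*=\min_{\mathcal X}f$. A *box* is a product of compact intervals, some of which may be points. For a matrix, $\|\cdot\|_1$ is the entrywise norm. For integers $k\ge0$ put
$$\tau_k(f)=\sup_x\ \min_{|S|\le k}\ \sum_{i\notin S}|\partial_if(x)|.$$

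A *decision tree of depth $D$* reads at most $D$ coordinates of $x$, choosing each from the values already read, and outputs a number determined by those values. No regularity is required of its choices.

### 2.2 Assumptions and evaluation measures

Each result uses some of the following conditions.

- **B1** (*Nearly sparse gradients*): $f\in C^1(\mathcal X)$ and $\tau_s(f)\le\tau$, where $s\ge1$.
- **B2** (*Compressible gradients*): $f\in C^1(\mathcal X)$ and $\tau_k(f)\le H(k+1)^{-\alpha}$ for all $k$, where $\alpha>0$.
- **B3** (*Smoothness*): $f\in C^2(\mathcal X)$, with $\|\nabla f\|_1\le H$ and $\|\nabla^2f\|_1\le H$ everywhere.

(B1) with $\tau=0$ and (B3) together correspond to (A3) and (A4) of [1]. Convexity is never assumed.

In (1) the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$ known. An algorithm with output $x_{T+1}$ has simple regret $R^{\mathsf S}(T)=f(x_{T+1})-f^*$ and cumulative regret $R^{\mathsf C}(T)=\frac1T\sum_{t\le T}f(x_t)-f^*$. Returning a uniformly chosen query point makes their expectations equal. It therefore suffices to bound $R^{\mathsf C}$ from above and $R^{\mathsf S}$ from below.

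## 3 SPARSE TRANSPORT

Both main results start from one observation. Any point can be moved to any target, in all but a few coordinates, while $f$ stays almost constant.

**Lemma 1.** *Let $Q$ be a box with sides at most $\ell$, and let $f\in C^1(Q)$ satisfy $\tau_s(f)\le\tau$. Fix $z\in Q$, an integer $k\ge s\ge0$, and*
$$b>\frac{k+1}{k+1-s}\,\ell\tau.$$
*There is a homotopy $\Phi_u:Q\to Q$, $0\le u\le1$, starting at the identity, such that for every $x$:*

1. *each coordinate of $\Phi_u(x)$ moves monotonically toward that of $z$, without passing it;*
2. *$|f(\Phi_u(x))-f(x)|\le b$ for all $u$;*
3. *$\Phi_1(x)$ differs from $z$ in at most $k$ coordinates.*

The idea is to move all coordinates at unit speed, pausing those with large partial derivatives. At most $s$ are paused at once, so few can be late. All proofs are in the Appendix.

*Remark 1.* The constant is sharp. On $[0,1]^{k+1}$ the function $\beta^{-1}\log\sum_ie^{\beta x_i}$ has $\tau_s\le(k+1-s)/(k+1)$. Moving from $0$ until some coordinate equals $1$ raises it by $1-o(1)$ as $\beta\to\infty$.

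*Remark 2.* Sparsity almost everywhere is not enough. The function $\max_ix_i$ has a 1-sparse gradient almost everywhere, yet evaluating it requires all $d$ coordinates.

## 4 DECISION TREES

The case $\tau=0$ shows the plan. Suppose $\nabla f(x)$ has support $S$ with $|S|=s$. The other partial derivatives vanish near $x$, and by connectedness $\nabla f$ is constant on $\{x':x'_S=x_S\}$. Two such supports must therefore intersect, so reading $x_S$ lowers the sparsity by one.

When $\tau>0$, a large derivative at one point may come from a tiny bump, and it says nothing about distant points. We replace derivatives by homology classes that persist over a range of function values.

### 4.1 Corners

Assume (B1) and fix $b_s>(s+1)\tau$. Choose a piecewise linear $g$ with $\|g-f\|_\infty\le\eta$, where $(s+1)\tau+2\eta<b_s$. On every box in $\mathcal X$, the homotopy of Lemma 1 with $k=s$ can be chosen to change $g$ by at most $b_s$.

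Homology and cohomology have coefficients in $\mathbb Z/2$. Write $A^t=A\cap\{g\le t\}$. A pair $(A,B)$ of compact polyhedra is *$b$-trivial* if
$$H_*(A^t,B^t)\to H_*(A^{t+b},B^{t+b})$$
is zero for every $t$, and the same holds with $-g$ in place of $g$.

A *$k$-corner* is a box $Q$ with a marked vertex and $k$ nondegenerate sides, whose indices are its *directions*. Let $\partial^-Q$ be the union of the facets through the marked vertex, and $\partial^+Q$ the union of the other facets. The corner is $b$-trivial if $(Q,\partial^-Q)$ is. A box $R$ has *property $P(k,b)$* if every corner in $R$ of dimension greater than $k$ is $b$-trivial.

In the next two lemmas we write a corner as $Q\times\{y\}$, separating its directions from its fixed coordinates. We let $Y$ be the product of the sides of $R$ in those fixed coordinates.

**Lemma 2.** *Let $R$ have property $P(k,b)$, with $0\le k\le s$ and $b\ge b_s$. For every $k$-corner $Q\times\{y\}$ in $R$, the pair*
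$$\big(Q\times Y,\ (Q\times\{y\})\cup(\partial^-Q\times Y)\big)$$
*is $(s-k+1)b$-trivial.*

**Lemma 3.** *Under the same conditions, with $k\ge1$, any two $k$-corners in $R$ that are not $3(s-k+1)b$-trivial share a direction.*

### 4.2 The optimal depth

Set $b_{k-1}=3(s-k+1)b_k$ for $k=s,\dots,1$. Like the component selection method of [1], the following tree works in $s$ rounds. Here the selected components depend on the input.

> **Algorithm 1: Pointwise component selection**
>
> **Input:** a point $x$. **Initialization:** $R=\mathcal X$.
>
> **For** $k=s,\dots,1$: if $R$ contains a $k$-corner that is not $b_{k-1}$-trivial, choose one, read $x$ in its $k$ directions, and fix those coordinates in $R$.
>
> **Output:** $\frac12(\min_Rg+\max_Rg)$.

**Theorem 1.** *Suppose (B1) holds. There is a decision tree $h$ of depth $s(s+1)/2$ with*
$$\sup_{x\in\mathcal X}|f(x)-h(x)|\le 3^s(s+2)!\ \tau.$$

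**Theorem 2.** *For every $s\ge1$ and $d\ge s(s+1)/2$, there is a $C^\infty$ function $f:\mathcal X\to[0,1]$ with $\tau_s(f)=0$ such that every decision tree of depth less than $s(s+1)/2$ errs by at least $1/2$ somewhere.*

*Remark 3.* Theorem 1 does not use (B3), and its depth does not depend on the accuracy. The linear dependence on $\tau$ is necessary, as $f(x)=\frac\tau d\sum_ix_i$ shows for large $d$.

## 5 RANDOM SEARCH

Theorem 1 suggests that optimization should behave as in dimension $s(s+1)/2$. The correct dimension is $s$, and the coefficient of $\tau$ is an absolute constant. We prove both facts by returning to Lemma 1.

### 5.1 The volume of near-minimizers

Lemma 1 puts a near-minimizer within a few coordinate changes of every point. Such a set has a large neighborhood.

**Lemma 4.** *Let $L\subseteq[0,1]^d$ be closed, and suppose every point of the cube differs from some point of $L$ in at most $k$ coordinates. For $U$ uniform on the cube and $0<\rho\le1$,*
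$$\Pr[\operatorname{dist}_\infty(U,L)\le\rho]\ge\rho^k.$$

Let $X$ have independent coordinates $(1-\cos U_i)/2$, with $U_i$ uniform on $[0,2\pi]$. This is the arcsine law, which also handles minima on the boundary. Put
$$\theta_k=\min_{0\le j\le k}\frac{k+1}{k+1-j}\,\tau_j(f).$$

**Lemma 5.** *Suppose (B3) holds. For any $\pi=r_0\ge r_1\ge\dots\ge r_n>0$ and integers $k_0,\dots,k_{n-1}\ge0$, with $n\ge1$,*
$$\Pr\Big[f(X)-f^*\le2\sum_{j<n}r_j\theta_{k_j}+Hr_n^2\Big]\ge\prod_{j<n}\Big(\frac{r_{j+1}}{2r_j}\Big)^{k_j}.$$

**Corollary 1.** *Under (B1) and (B3), for $0<r\le1$,*
$$\Pr[f(X)-f^*\le15\tau+Hr^2]\ge\Big(\frac r{160s}\Big)^s.\tag{2}$$
*Under (B2) and (B3), for every real $m>0$,*
$$\Pr[f(X)-f^*\le C_\alpha Hm^{-\alpha}]\ge16^{-m}.\tag{3}$$

### 5.2 Rates of convergence

> **Algorithm 2: Random search with bandit selection**
>
> **Input:** a budget $T$ and a number $K\le T$.
>
> Draw $K$ independent copies of $X$. Run the bandit algorithm MOSS [18] on these points for $T$ rounds.
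>
> **Output:** the point queried in a uniformly random round.

**Theorem 3.** *Suppose (B3) holds and $T\ge2$. Under (B1), Algorithm 2 with $K=\lceil T^{s/(s+4)}\rceil$ satisfies*
$$\mathbb ER^{\mathsf C}(T)\le15\tau+C(s^2H+\sigma)\,T^{-2/(s+4)},$$
*where $C$ is absolute. Under (B2), with $K=\lceil\sqrt T\rceil$, it satisfies*
$$\mathbb ER^{\mathsf C}(T)\le C_\alpha(H+\sigma)(\log T)^{-\alpha}.$$

**Theorem 4.** *Let $T\ge2$ and $d\ge8\log(2T+2)$, and fix any algorithm. If $d\ge s$ and $\tau\le H$, some $f$ satisfying (B1) and (B3) has*
$$\mathbb ER^{\mathsf S}(T)\ge\max\{\tau/192,\ c\,T^{-2/(s+4)}\},$$
*where $c>0$ depends only on $s,H,\sigma$. Some $f$ satisfying (B2) and (B3) has $\mathbb ER^{\mathsf S}(T)\ge c_\alpha H(\log T)^{-\alpha}$.*

*Remark 4.* The bounds match in $T$ and $\tau$, with no logarithmic gap, for both kinds of regret. There is no factor $\log d$ because Algorithm 2 never identifies a relevant coordinate.

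## 6 CONCLUDING REMARKS

Without convexity, gradient sparsity forces a function to be a shallow decision tree, and global optimization has the $s$-dimensional rate. Both conclusions survive approximate sparsity. We leave two questions open.

1. Can the constant in Theorem 1 be made polynomial in $s$, perhaps with a larger polynomial depth?
2. Does Theorem 1 hold for everywhere differentiable functions with discontinuous gradients? The result of [10] covers the first case.

## APPENDIX: PROOFS

### Proof of Lemma 1

Put $t=\ell(k+1)/(k+1-s)$ and choose $\epsilon>0$ with $t(\tau+2\epsilon)\le b$. There is a continuous $w:Q\to[0,1]^d$ such that
$$\sum_iw_i(x)\le s,\qquad\sum_i(1-w_i(x))|\partial_if(x)|\le\tau+\epsilon.$$
Indeed, near any point the indicator of a best support at that point works. Both constraints are convex in $w$, so a partition of unity joins these local choices.

Let $\Psi_\delta(x)$ move coordinate $i$ toward $z_i$ by $\min\{\delta(1-w_i(x)),|x_i-z_i|\}$. This is continuous in $(\delta,x)$. Uniform continuity of $\nabla f$ gives
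$$|f(\Psi_\delta(x))-f(x)|\le\delta(\tau+2\epsilon)$$
for all $x$ and all sufficiently small $\delta$.

Take $\delta=t/N$ with $N$ large and apply $\Psi_\delta$ $N$ times. Interpolate each step by $\Psi_{\delta'}$, $0\le\delta'\le\delta$. This homotopy has properties 1 and 2.

Let $x^0,\dots,x^{N-1}$ be the starting points of the steps. If coordinate $i$ has not reached $z_i$ at the end, then $\sum_n\delta(1-w_i(x^n))<\ell$. Hence $\sum_n\delta w_i(x^n)>t-\ell$. With $k+1$ such coordinates we would have
$$st\ge\sum_i\sum_n\delta w_i(x^n)>(k+1)(t-\ell)=st,$$
which is impossible. ∎

### Proof of Lemma 2

All sets in this proof and the next are compact polyhedra, so excision and Mayer–Vietoris apply.

First, triviality adds along triples. Suppose $(A,B)$ is $b$-trivial and $(B,C)$ is $b'$-trivial. By exactness, a class in $H_*(A^t,C^t)$ comes from $(B,C)$ at level $t+b$. It then vanishes at level $t+b+b'$. So $(A,C)$ is $(b+b')$-trivial.

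Let $z$ be the marked vertex of $Q\times\{y\}$. Define a *cell* to be a product of intervals, where the $i$th is either $\{z_i\}$ or joins $z_i$ to an endpoint of the $i$th side of $Q\times Y$. Each cell is a corner marked at $z$.

The set $Z=(Q\times\{y\})\cup(\partial^-Q\times Y)$ is a union of cells. A cell not contained in $Z$ has all the directions of $Q$ and at least one more. Let $Z_j$ be the union of $Z$ and all cells of dimension at most $j$. Then $Z_k=Z$.

The homotopy of Lemma 1 toward $z$ preserves each cell, ends in $Z_s$, and changes $g$ by at most $b$. Thus $(Q\times Y,Z_s)$ is $b$-trivial.

For $k<j\le s$, excision gives
$$H_*(Z_j^t,Z_{j-1}^t)=\bigoplus_CH_*(C^t,(\partial^-C)^t),$$
naturally in $t$, where $C$ runs over the $j$-dimensional cells not contained in $Z$. The same holds for $-g$. By $P(k,b)$, each $(Z_j,Z_{j-1})$ is $b$-trivial. Adding these $s-k+1$ contributions proves the lemma. ∎

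### Proof of Lemma 3

Put $e=(s-k+1)b$. Let $Q\times\{y\}$ be a $k$-corner that is not $3e$-trivial, and let $\omega$ generate $H^k(Q\times Y,\partial Q\times Y)\cong\mathbb Z/2$.

**Claim.** *There is a level $\lambda$ such that $\omega$ restricts to zero on both $\{g\le\lambda\}$ and $\{g\ge\lambda\}$.* Each set is taken relative to its intersection with $\partial Q\times Y$.

*Step 1: two classes on the corner.* In this step identify $Q$ with $Q\times\{y\}$, and write $(A,\partial^\pm)$ for $(A,A\cap\partial^\pm Q)$. The claim is symmetric under $g\mapsto-g$. We may therefore assume that some
$$\kappa\in H_a(\{g\le c\},\partial^-)$$
remains nonzero on $U=\{g\le c+3e\}$. Choose $\mu\in H^a(U,\partial^-)$ with $\langle\mu,\kappa\rangle=1$.

Triangulate $Q$ so that $g$ is linear on each simplex, and take $c'\in(c,c+e)$ different from all vertex values. Set
$$M=\{g\le c'\},\qquad N=\{g\ge c'\},\qquad\Sigma=M\cap N.$$
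Then $M$ is a compact $k$-manifold. Its boundary is the union of the $(k-1)$-manifolds $A=M\cap\partial^-Q$ and $B=\Sigma\cup(M\cap\partial^+Q)$, which meet along their common boundary.

In this situation, Lefschetz duality [19, Theorem 3.43] says that cap product with $[M]$ is an isomorphism $H^{k-a}(M,B)\to H_a(M,A)$. So some $\zeta\in H^{k-a}(M,B)$ satisfies $\langle\mu\smile\zeta,[M]\rangle=1$.

By excision, $H^*(M,B)=H^*(Q,N\cup\partial^+Q)$. Since $H^*(Q,\partial^+Q)=0$, the class $\zeta$ is the coboundary of some $\nu\in H^{k-a-1}(N,\partial^+)$. Representatives of $\mu$ and $\nu$ vanish on $\partial^-Q$ and $\partial^+Q$ respectively. Stokes' formula therefore gives
$$\langle\mu\smile\nu,[\Sigma]\rangle=\langle\mu\smile\zeta,[M]\rangle=1.$$
Equivalently, the Mayer–Vietoris coboundary $\Delta(\mu\smile\nu)$ for the cover $(M,N)$ generates $H^k(Q,\partial Q)$.

Put $\lambda=c+2e$. Both $(M,N)$ and $(\{g\le\lambda\},\{g\ge\lambda\})$ include into the cover $(U,N)$. By naturality, $\Delta(\mu\smile\nu)$ is also the generator for the cover at level $\lambda$.

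*Step 2: extension to $Q\times Y$.* Let $Z$ be as in the proof of Lemma 2, and put $t=c+3e$. By excision, $\mu$ is a class on $(Z^t,(\partial^-Q\times Y)^t)$. The obstruction to extending it over $(Q\times Y)^t$ lies in
$$H^{a+1}((Q\times Y)^t,Z^t).$$
Over a field, cohomology is dual to homology. Lemma 2 thus shows that the obstruction restricts to zero at level $t-e=\lambda$. So the restriction of $\mu$ to that level extends to a class $\tilde\mu$ on $(Q\times Y)\cap\{g\le\lambda\}$, relative to $\partial^-Q\times Y$.

Apply the same argument to $-g$, marking the opposite vertex of $Q$. Since $\nu$ is defined on $\{g\ge c+e\}$, it yields a class $\tilde\nu$ on $(Q\times Y)\cap\{g\ge\lambda\}$, relative to $\partial^+Q\times Y$.

By Step 1, $\Delta(\tilde\mu\smile\tilde\nu)$ restricts to the generator on $Q\times\{y\}$. Hence it equals $\omega$. Exactness of the Mayer–Vietoris sequence now gives the claim.

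*Step 3: two disjoint corners.* Suppose a second such corner, with box $Q'$, has no direction in common with the first. The claim gives a class $\omega'$ and a level $\lambda'$ for it. By symmetry assume $\lambda'\le\lambda$.

Fix the remaining coordinates arbitrarily in $R$, and restrict both classes to the resulting box $W=Q\times Q'$. By the Künneth formula, $\omega\smile\omega'$ generates $H^{2k}(W,\partial W)$.

On the other hand, $\omega$ lifts to cohomology relative to $(\partial Q\times Q')\cup\{g\le\lambda\}$. Likewise $\omega'$ lifts to cohomology relative to $(Q\times\partial Q')\cup\{g\ge\lambda'\}$. These two sets cover $W$. The product therefore lifts to $H^{2k}(W,W)=0$, a contradiction. ∎

### Proof of Theorem 1

Take a corner $Q$ of dimension greater than $s$. The homotopy of Lemma 1 toward its marked vertex preserves $\partial^-Q$ and ends inside it. So $\mathcal X$ has property $P(s,b_s)$.

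Suppose $R$ has $P(k,b_k)$ at the start of round $k$. If nothing is read, every $k$-corner is $b_{k-1}$-trivial. Otherwise, every $k$-corner of the new box avoids the directions just read, and is $b_{k-1}$-trivial by Lemma 3. In both cases the box has $P(k-1,b_{k-1})$ after the round.

The final box $R$ has $P(0,b_0)$, where $b_0=3^ss!\,b_s$, and at most $s(s+1)/2$ coordinates have been read. Let $y$ maximize $g$ on $R$. By Lemma 2 with $k=0$, the pair $(R,\{y\})$ is $(s+1)b_0$-trivial. The class of a minimizer in $H_0(R^t,\{y\}^t)$ cannot vanish while $t<g(y)$. Hence
$$\max_Rg-\min_Rg\le(s+1)b_0.$$
The tree approximates $f$ within $\eta+(s+1)b_0/2$. As $\eta\to0$ and $b_s\to(s+1)\tau$, this tends to
$$\tfrac12\,3^s(s+1)(s+1)!\,\tau\le3^s(s+2)!\,\tau.$$

Finally, the least error at any given depth is attained, by induction on depth. At depth zero, use the midpoint of the range. At a larger depth, use an optimal subtree for each answer and take the best of the finitely many root coordinates. This also covers $\tau=0$. ∎

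### Proof of Theorem 2

We use a triangular version of the pointer construction of [14]. Arrange $D=s(s+1)/2$ coordinates in columns $C_1,\dots,C_s$, with $|C_j|=s-j+1$. Other coordinates are ignored. A coordinate in $C_j$ has the letters $\mathtt0$ and $\mathtt1$, and one *pointer* for each element of $C_1\times\dots\times C_{j-1}$. For $j=1$ there is one empty pointer.

A *pattern of type $j$* requires three things:

- one specified coordinate of $C_j$ holds a specified pointer;
- the rest of $C_j$ holds $\mathtt1$;
- the $j-1$ coordinates named by the pointer hold $\mathtt0$.

Each pattern constrains exactly $s$ coordinates. Two distinct patterns of type $j$ conflict in $C_j$. Patterns of types $i<j$ conflict in $C_i$, where one forbids a $\mathtt0$ and the other requires one.

Represent the letters by distinct points of $(0,1)$. Give them smooth $[0,1]$-valued bumps with disjoint closed supports, each equal to 1 at its letter. Let $f$ be the sum, over all patterns, of the product of the $s$ corresponding bumps. The summands have disjoint closed supports, so $0\le f\le1$ and $\nabla f$ is $s$-sparse.

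Consider a tree of depth less than $D$. Answer $\mathtt1$ to each read, except that the last unread coordinate of a column receives $\mathtt0$. After the tree stops, continue in this way until one coordinate remains, say in $C_j$.

The rest of $C_j$ holds $\mathtt1$, and every other column contains a $\mathtt0$. If the remaining coordinate points to the zeros in the earlier columns, then $f=1$. If it holds $\mathtt0$, there is no pointer anywhere and $f=0$. The tree gives the same output on both inputs. ∎

### Proof of Lemma 4

For a nonempty closed $A\subseteq[0,1]$, its $\rho$-neighborhood in $[0,1]$ has measure at least
$$\min\{1,|A|+\rho\}\ge(1-\rho)|A|+\rho.$$
For a closed subset of the cube, let $N_i$ thicken it by $\rho$ in coordinate $i$, within the cube. Let $P_i$ allow coordinate $i$ to take any value. Fubini's theorem gives
$$|N_iA|\ge(1-\rho)|A|+\rho|P_iA|.$$
Operations in different coordinates commute. Applying the inequality once per coordinate yields
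$$|N_1\cdots N_dL|\ge\mathbb E_J\Big|\Big(\prod_{i\in J}P_i\Big)L\Big|,$$
where $J$ contains each index independently with probability $\rho$.

For each fixed point $u$, there are at most $k$ indices whose presence in $J$ ensures $u\in(\prod_{i\in J}P_i)L$. This has probability at least $\rho^k$. Integrating over $u$ proves the lemma. ∎

### Proof of Lemma 5

Define $F(u)=f((1-\cos u)/2)$ on $\mathbb R^d$, with the cosine taken coordinatewise. The chain rule gives $\tau_k(F)\le\tau_k(f)/2$ and $\|\nabla^2F\|_1\le H/4+H/2\le H$.

Let $V_0$ minimize $F$. Set $V_{j+1}=V_j+W_j$, where the $W_j$ are independent and uniform on $[-r_j,r_j]^d$. Since $r_0=\pi$, the point $V_n$ is uniform modulo $2\pi$. So $F(V_n)$ has the law of $f(X)$.

Put $a_j=f^*+\sum_{i<j}r_i\theta_{k_i}$. Let $E_j$ be the event that $Q_j=V_j+[-r_j,r_j]^d$ contains a point with $F\le a_j$. The event $E_0$ is certain.

On $E_j$, apply Lemma 1 in $Q_j$, starting from such a point, and let $b$ decrease to its lower limit. By compactness, every point of $Q_j$ differs in at most $k_j$ coordinates from a point of $Q_j\cap\{F\le a_{j+1}\}$. Given $V_j$, the point $V_{j+1}$ is uniform on $Q_j$. Lemma 4 gives
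$$\Pr[E_{j+1}]\ge\Big(\frac{r_{j+1}}{2r_j}\Big)^{k_j}\Pr[E_j].$$

On $E_n$, write $V_n=u+w$ with $F(u)\le a_n$ and $\|w\|_\infty\le r_n$. The Hessian bound gives $F(u+w)+F(u-w)-2F(u)\le Hr_n^2$. Since $F(u-w)\ge f^*$, we obtain $F(V_n)-f^*\le2(a_n-f^*)+Hr_n^2$. ∎

### Proof of Corollary 1

Under (B1) we have $\theta_{2s-1}\le2\tau$ and $\theta_s\le(s+1)\tau$. If $r\le1/(s+1)$, use Lemma 5 with
$$(r_1,r_2)=\Big(\frac1{s+1},r\Big),\qquad(k_0,k_1)=(2s-1,s).$$
The error is at most $(4\pi+2)\tau+Hr^2$, and the probability is at least $(r/(8\pi^2(s+1)))^s$. If $r>1/(s+1)$, use one stage with $r_1=r$ and $k_0=2s-1$. The error is no larger, and the probability is at least $(r/2\pi)^{2s}\ge(r/(4\pi^2(s+1)))^s$. Both cases imply (2).

Under (B2), taking $j=\lfloor k/2\rfloor$ in the definition of $\theta_k$ gives $\theta_k\le2^{1+\alpha}H(k+1)^{-\alpha}$. Choose $r_j=\pi2^{-j}$ and $k_j=\lfloor m/(j+1)^2\rfloor$. Then $\sum_jk_j\le2m$, so the probability is at least $4^{-2m}$. Also
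$$\sum_jr_j\theta_{k_j}\le2^{1+\alpha}\pi Hm^{-\alpha}\sum_{j\ge0}2^{-j}(j+1)^{2\alpha}.$$
Taking $n$ with $r_n^2\le m^{-\alpha}$ proves (3). ∎

### Proof of Theorem 3

With $K$ arms, gaps $\Delta_i$ and $\sigma$-sub-Gaussian noise, MOSS has expected total regret at most $39\sigma\sqrt{KT}+\sum_i\Delta_i$ [20, Theorem 9.1]. By (B3), $f-f^*\le H$. Writing $G=\min_{i\le K}f(X^{(i)})-f^*$ for the gap of the best sampled point, we get
$$\mathbb ER^{\mathsf C}(T)\le\mathbb EG+39\sigma\sqrt{K/T}+HK/T.\tag{4}$$

Under (B1), put $A=160s$. By (2),
$$\mathbb EG\le15\tau+H\int_0^12re^{-K(r/A)^s}dr\le15\tau+HA^2\,\Gamma(1+2/s)K^{-2/s}.$$
Here $\Gamma(1+2/s)\le2$. Substituting the chosen $K$ in (4) gives the first bound.

Under (B2), choose $m$ with $16^m=T^{1/4}$. By (3), $\mathbb EG\le C_\alpha Hm^{-\alpha}+He^{-T^{1/4}}$. The other terms of (4) are $O((H+\sigma)T^{-1/4})$, which gives the second bound. ∎

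### Proof of Theorem 4

*The $s$-dimensional term.* Fix a smooth $\psi\ge0$ supported in $(0,1)^s$, with maximum 1. For $j\in\{0,\dots,q-1\}^s$ let
$$f_j(x)=-a\,\psi(qx_{1:s}-j),\qquad a=c_sH/q^2.$$
For small $c_s$, these functions satisfy (B3) and have $\tau_s(f_j)=0$. Their supports lie in $q^s$ disjoint cells.

Run the algorithm on the zero function. By Markov's inequality, some cell $j$ receives at most $3T/q^s$ queries in expectation and contains the output with probability at most $3/q^s$. The Kullback–Leibler divergence between the runs on $0$ and on $f_j$ is at most $3Ta^2/(2\sigma^2q^s)$.

Choose $q=\lceil C'T^{1/(s+4)}\rceil$, with $C'=C'(s,H,\sigma)\ge12$ large enough that this divergence is at most $1/8$. By Pinsker's inequality, the output under $f_j$ misses cell $j$ with probability at least $1/2$. The expected regret is at least $a/2\ge cT^{-2/(s+4)}$.

*The other two bounds.* Let $m=\lceil8\log(2T+2)\rceil\le d$ and $\varphi(u)=(2u-1)_+^3$. For uniformly random $v\in\{\pm1\}^m$, define
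$$f_v(x)=-a\,\varphi\Big(\frac1m\sum_{i\le m}v_i(2x_i-1)\Big).$$
Then $\min f_v=-a$, $\|\nabla f_v\|_1\le12a$ and $\|\nabla^2f_v\|_1\le96a$. For fixed $x$, Hoeffding's inequality gives $\Pr_v[f_v(x)\ne0]\le e^{-m/8}$.

Couple the runs on $0$ and on $f_v$ using the same noise and internal randomness. With probability at least $1-(T+1)e^{-m/8}\ge1/2$, the function $f_v$ vanishes at every query and at the output of the first run. The runs then coincide, and the regret is $a$. So some $v$ has expected regret at least $a/2$.

Taking $a=\tau/96$ gives (B1), (B3) and the bound $\tau/192$. Taking $a=Hm^{-\alpha}/96$ gives (B3), and also (B2), because $\tau_k(f_v)\le12a$ for $k<m$ and $\tau_k(f_v)=0$ for $k\ge m$. This yields the bound $c_\alpha H(\log T)^{-\alpha}$. ∎
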